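# Lie groups, Wilson lines, and the gauge freedoms of nonlinear sequence-function relationships

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gauge freedoms of linear sequence-function models have been explained by symmetry, in analogy with physics. We show that for a broad class of nonlinear models this analogy is locally exact. We consider models that are defined for every sequence length, are analytic on a connected parameter space, and can ignore any position. No architecture or symmetry is assumed. We study these models on libraries made by recombining variants of $n$ consecutive segments. Suppose that, for a single $n$, a model has fewer degrees of freedom on every such library than the pairwise model on $n$ positions. We prove that its predictions, between two fixed flanking sequences and on an open set of parameters, are a function of an ordered product of Lie group elements. The model is thus a Wilson line in a one-dimensional lattice gauge theory. One finite-dimensional family of groups and readouts serves for all lengths, and the converse also holds. If the model contains its own restrictions to libraries, the flanks are unnecessary, and a local version holds at almost every parameter value. The generic gauge freedoms of the Wilson-line form are the lattice gauge transformations, together with a bounded number of others. Every real Lie algebra occurs, and symmetry under position permutations forces the abelian case, which is global epistasis.

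## I. INTRODUCTION

Models of sequence-function relationships are often fit to data so that their parameters can be interpreted. Gauge freedoms, which change parameters without changing predictions, stand in the way. For linear models they are well understood. Posfai, McCandlish, and Kinney [1] classified the linear models that are equivariant under position-specific character permutations (PSCP) and traced their gauge freedoms to redundant irreducible representations. Reference [2] shows how to fix the gauge. That work was guided by an analogy with electromagnetism, and it left the nonlinear case open.

Studies of nonlinear models usually begin with an architecture, such as a thermodynamic model [3], a global epistasis model [4,5], or a product of matrices [6]. In physics, however, lattice gauge theories share a definite structure. There is a Lie group, a group element on each link, and an independent transformation at each site [7]. We ask whether sequence-function models have this structure even when it was not built in.

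For analytic models that can ignore positions, we find a sharp threshold. Either such a model can generate an open set of arbitrary pairwise interactions between segments, or it is locally a lattice gauge theory within fixed flanks (Theorem 1). In the second case we construct the gauge group from the model's predictions. We then determine the gauge freedoms of the resulting parameters, and ask when the gauge can be fixed without breaking PSCP symmetry.

Several earlier results are close in spirit. Realization theory gives a state-space description of a single function of finite Hankel or Lie rank [8]. Group configuration theorems extract groups from algebraic relations [9]. Szegedy [10] recovers groups from noncommutative cube structures that satisfy completion axioms, and our final step is a local version of that argument. Here the main work is to derive unique completion from one inequality between dimensions. Our use of reference positions follows the idea of the shift theorem for GL-varieties [11]. Other explanations of global epistasis appear in Refs. [12,13].

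## II. BACKGROUND

### A. Models and gauge freedoms

Let $\mathcal A=\{0,\dots,\alpha-1\}$ with $\alpha\ge2$, and let $\mathcal S_L=\mathcal A^L$. An *analytic model* specifies, for each $L\geq1$, a connected real-analytic manifold $\Theta_L$ and an analytic map
$$F_L:\Theta_L\to\mathbb R^{\mathcal S_L},\qquad F_L(\theta)=f(\,\cdot\,;\theta).$$
We write $X_L$ for its image and $d_L$ for the maximal rank of its Jacobian. Gauge freedoms are vectors in the kernel of the Jacobian. At almost every $\theta$ there are $\gamma_L=\dim\Theta_L-d_L$ independent ones. The pairwise model [1] has $d_L=P_L$, where
$$P_L=1+(\alpha-1)L+\tbinom L2(\alpha-1)^2. \tag{1}$$

A model *can ignore positions* if deleting any one position and then applying a function in $X_L$ always gives a function in $X_{L+1}$. Examples include additive and pairwise models, global epistasis models, fully connected networks on one-hot inputs, and residual recurrent networks with position-specific weights.

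### B. Libraries

A *library* with $n$ segments is a map $\sigma:\mathcal S_n\to\mathcal S_L$ of the form
$$\sigma(t)=w_1(t_1)\,w_2(t_2)\cdots w_n(t_n), \tag{2}$$
where the words $w_i(0),\dots,w_i(\alpha-1)$ have a common length $\ell_i\ge0$. These variants of segment $i$ need not be distinct. PSCP transformations, deletions of positions, and insertions of fixed characters are libraries, and so is any composition of libraries.

The predictions on a library are $\Phi_\sigma(\theta)=F_L(\theta)\circ\sigma$. The *library dimension* $D_n$ is the largest rank of $\Phi_\sigma$ over all libraries with $n$ segments and all $L$. A model is *closed* if $f\circ\sigma\in X_n$ for every $f\in X_L$ and every library $\sigma$. A closed model can ignore positions and has $D_n=d_n$.

### C. Wilson-line models

A *Wilson-line model* has the form
$$f(s)=g_\lambda\big(U_1^{s_1}U_2^{s_2}\cdots U_L^{s_L}\big). \tag{3}$$
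The global parameter $\lambda$ ranges over a connected open subset of $\mathbb R^r$. The *links* $U_l^c$ lie in a $k$-dimensional Lie group $G_\lambda$, and $g_\lambda$ is a real-valued *readout*. Multiplication and readout are analytic in local coordinates, jointly with $\lambda$. Unless stated otherwise, the links are close enough to the identity $\mathbf 1$ that all partial products lie in one chart.

Equation (3) is unchanged by the *lattice gauge transformations*
$$U_l^c\mapsto h_{l-1}U_l^c\,h_l^{-1},\qquad h_0=h_L=\mathbf 1. \tag{4}$$
The model is *faithful* if, for some $\lambda$, no nonzero Lie algebra element $\xi$ satisfies $\frac{d}{d\epsilon}g_\lambda(ae^{\epsilon\xi}b)|_{\epsilon=0}=0$ for all $a,b$ near $\mathbf 1$. Table I gives examples.

**TABLE I.** Faithful Wilson-line models. In the second row, $g$ must not be constant along any fixed direction.

| Model | $f(s)$ | Group | $k$ |
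|---|---|---|---|
| Additive | $\sum_l\theta_l^{s_l}$ | $\mathbb R$ | 1 |
| Global epistasis | $g(\sum_l\vec\theta_l^{\,s_l})$ | $\mathbb R^k$ | $k$ |
| Ordered rank-one couplings | $\sum_l\theta_l^{s_l}+\sum_{l<l'}a_l^{s_l}b_{l'}^{s_{l'}}$ | Heisenberg | 3 |
| Matrix product | $(U_1^{s_1}\cdots U_L^{s_L})_{11}$ | $GL_q$ | $q^2$ |

## III. RESULTS

We begin with the representation theorem, and then turn to gauge freedoms, gauge groups, and interpretability. All proofs are in the Supplemental Material (SM).

### A. The pairwise threshold

**Theorem 1.** *For an analytic model that can ignore positions, the following are equivalent.*

*(a) $D_n<P_n$ for at least one $n$.*

*(b) For at least one $n$, there is no $n$-segment library on which the predictions for the $P_n$ words with at most two nonzero characters fill an open subset of $\mathbb R^{P_n}$.*

*(c) There are two words $w,w'$ and one Wilson-line model such that, for every $L$ and all $\theta$ in a nonempty open subset of $\Theta_{|w|+L+|w'|}$,*
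$$f(wsw';\theta)=g_\lambda\big(U_1^{s_1}\cdots U_L^{s_L}\big)\quad\text{for all }s\in\mathcal S_L, \tag{5}$$
*where $\lambda$ and the $U_l^c$ are analytic functions of $\theta$.*

*When these hold, there is an integer $k\geq0$ such that $D_n=k(\alpha-1)n+\mathrm{const}$ for all large $n$. The Wilson-line model can then be chosen faithful, with groups of dimension $k$ and with maximal rank $D_L$ at every length $L$.*

Condition (b) says that the model always constrains single and double segment swaps. Theorem 1 turns this into a description of every multiple mutant at every length. It also shows that no growth rate of $D_n$ lies between linear and quadratic.

Equation (5) holds on an open set, but it has global consequences. Any analytic function on $\mathbb R^{\mathcal S_L}$ that vanishes on the Wilson-line model vanishes on $f(w\cdot w';\theta)$ for *every* $\theta$.

The construction uses only predicted activities. We choose a finite panel of flanking contexts, independent of $L$. The link $U_l^c$ is the vector of activities of one single mutant across this panel. The product of two links is the corresponding vector for the double mutant. We show that this product is locally well defined and is the same at all positions. Associativity then follows by splitting a triple mutant in two ways.

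Counting parameters at a fixed length would not suffice. The model $\sum_{l<l'}\sin(u_l^{s_l}u_{l'}^{s_{l'}})$ has only $\alpha L$ parameters, yet it lies above the threshold (SM Sec. 4.3).

### B. Closed models

Say that a model *agrees at $\theta$* with a second model if a neighborhood of $\theta$ and some open set of parameters of the second model are mapped submersively onto the same manifold of functions.

**Theorem 2.** *Suppose that a closed analytic model has $d_n<P_n$ for at least one $n$.*

*(i) At every length, it agrees with the faithful Wilson-line model of Theorem 1 on a nonempty open set of parameters.*

*(ii) At every length $L$ and almost every $\theta\in\Theta_L$, it agrees at $\theta$ with a model of the form (3) having the same $k$ and $r$. Here the groups may be disconnected, the links need not be near $\mathbf 1$, and the groups and readout may depend on $L$ and $\theta$.*

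The pairwise model is closed and has quadratic dimension, so the strict inequality cannot be relaxed.

### C. Identification of gauge freedoms

**Theorem 3.** *For a faithful Wilson-line model there are constants $N'$ and $\kappa\ge0$ such that*
$$\gamma_L=k(L-1)+\kappa\qquad\text{for }L\ge2N'. \tag{6}$$
*Use Eq. (4) to set $U_l^0=\mathbf 1$ for $N'<l\le L-N'$. At almost every parameter value, each remaining gauge freedom moves all links at these positions by a single vector field, $\delta U_l^c=\eta(U_l^c)$. This field, together with the change in $\lambda$, preserves multiplication to first order.*

Thus every gauge freedom is a combination of a lattice gauge transformation, a global change of coordinates on the group, and an end effect. The gauge freedoms of the additive model in Ref. [1] are the case $G=\mathbb R$, with one more link for the constant term.

### D. Identification of the gauge group

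**Theorem 4.** *(i) Take a faithful Wilson-line model whose links range over a fixed connected Lie group $G$, with a fixed analytic readout on $G$. Applied at almost any parameter value with long enough flanks, the construction behind Theorem 1 returns a group locally isomorphic to $G$. Every finite-dimensional real Lie algebra arises in this way.*

*(ii) If a model satisfies the conditions of Theorem 1 and every $X_L$ is invariant under position permutations, then Eq. (5) holds in the form*
$$f(wsw';\theta)=g_\lambda\Big(\sum_l\vec\theta_l^{\,s_l}\Big),\qquad\vec\theta_l^{\,c}\in\mathbb R^k. \tag{7}$$

### E. Gauge fixing and parameter interpretability

PSCP permutes the links, so links are intrinsic allelic effects in the sense of Ref. [1]. Interpreting their values requires a gauge. For additive models, the zero-sum gauge [2] treats all characters alike. Define a *symmetric gauge* to be a PSCP-invariant subset of $G^{\alpha L}$ that meets each orbit of Eq. (4) exactly once.

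**Theorem 5.** *Let $G$ be a connected Lie group and $L\ge2$. A symmetric gauge exists if and only if $G$ is contractible. In that case the gauge-fixing map can be chosen continuous.*

This obstruction resembles the Gribov ambiguity [14] and the topological obstruction to symmetric means [15].

## IV. DISCUSSION

Reference [1] suggested that gauge freedoms in sequence-function models mirror those in physics. Below the pairwise threshold, and under our two assumptions, they locally have the same form. Additive and global epistasis models are abelian gauge theories, and matrix products are nonabelian ones. PSCP symmetry need not be assumed. It appears once a model is viewed on libraries, and Eq. (3) makes it manifest at the cost of $k$ gauge freedoms per position.

The results have three limitations. The representations are local in parameter space, and we do not claim that one single-valued readout describes all parameter values. We give no explicit bound on the length of the flanks. Finally, nearest-neighbor and convolutional models cannot ignore positions, so Theorem 1 does not apply to them directly. It remains to find the corresponding structure for these models, and for models above the threshold.

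---

# Supplemental Material

## 1 Preliminaries

In Secs. 1–5 the model is analytic and can ignore positions. Brackets $[\cdot]$ denote indicators. We write $0$ for any all-zero word, and $\varepsilon_l^c$ for the word with $c$ at position $l$ and zeros elsewhere. Manifolds are finite-dimensional and second countable. We use Sard's theorem, the constant rank theorem, and the fact that a nonzero analytic function on a connected manifold vanishes only on a null set.

### 1.1 Free sets and rich libraries

A set $Q\subseteq\mathcal S_n$ is *free for $\sigma$* if the differentials of the functions $\theta\mapsto\Phi_\sigma(\theta)(t)$, $t\in Q$, are independent at some $\theta$. By Sard's theorem, this holds exactly when these predictions fill an open subset of $\mathbb R^Q$. We use four further terms.

- $Q$ is *free* if it is free for some library. The largest free sets have size $D_n$.
- A library is *rich* if every free set is free for it.
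- A subspace $T\subseteq\mathbb R^{\mathcal S_n}$ is *generic* if the free sets are exactly those whose evaluation functionals are independent on $T$. Then $\dim T=D_n$.
- A word is *spanned* by $Q$ if, on a generic subspace, its functional lies in the span of those of $Q$. This depends only on which sets are free.

A library $\sigma'$ *refines* $\sigma$ if $\sigma$ is $\sigma'$ followed by a deletion of positions.

**Claim 1.1.** *(i) Every library has a rich refinement. If $\sigma$ is rich, the image of $d\Phi_\sigma$ is generic at almost every $\theta$.*

*(ii) If a library $\tau$ is injective on $Q$ and $\tau(Q)$ is free, then $Q$ is free. The converse holds if $\tau$ is a PSCP transformation or an insertion of fixed characters. In particular, fixing positions preserves richness and genericity.*

*Proof.* (i) If $\sigma'$ refines $\sigma$, the image of $\Phi_{\sigma'}$ contains that of $\Phi_\sigma$, because the model can ignore positions. Sets free for $\sigma$ are therefore free for $\sigma'$. Any two $n$-segment libraries have a common refinement, obtained by concatenating their variants segment by segment. Since there are finitely many free sets, a rich refinement exists. For a rich library, each free set has a Jacobian minor that is a nonzero analytic function. This gives the second statement.

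(ii) If $\tau(Q)$ is free for $\sigma$, then $Q$ is free for $\sigma\circ\tau$. For the converse, apply this to a library that is a left inverse of $\tau$. □

### 1.2 Regular functions

**Claim 1.2.** *Let $M$ be a $d$-dimensional analytic submanifold of a Euclidean space. Let $\Phi$ be an analytic map into that space with rank at most $d$ everywhere. For almost every $f\in M$, the map $\Phi$ is a submersion into $M$ near every point of $\Phi^{-1}(f)$.*

*Proof.* We may assume that a coordinate projection $\mathrm{pr}$ is a chart on $M$. By Sard's theorem for $\mathrm{pr}\circ\Phi$, for almost every $f\in M$ the rank of $\Phi$ is $d$ at all preimages of $f$. The set where the rank is $d$ is covered by countably many open sets, on each of which $\Phi$ is a submersion onto a $d$-dimensional submanifold $M'$. Near a point of $M\cap M'$, this intersection is an analytic subset of $M$. So either $M$ and $M'$ coincide near that point, or their intersection is null near it. Points of the second kind, over all $M'$, form a null set. □

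Call $f\in\mathbb R^{\mathcal S_n}$ *regular* if it is a value of some $\Phi_\sigma$ and lies on an analytic submanifold $M_f$ with two properties. First, the tangent space of $M_f$ at $f$ is generic. Second, for every $n$-segment library $\sigma$, the map $\Phi_\sigma$ is a submersion into $M_f$ near every preimage of $f$.

**Claim 1.3.** *If $\sigma$ is rich, then $\Phi_\sigma(\theta)$ is regular for almost every $\theta$.*

*Proof.* Near almost every $\theta$, the map $\Phi_\sigma$ is a submersion onto a $D_n$-dimensional manifold with generic tangent spaces. Apply Claim 1.2 to each of the countably many libraries. The preimage of a null set under a submersion is null. □

## 2 Consequences of a constraint on double mutants

From here through Sec. 4.2 we assume condition (b) of Theorem 1, except where stated. We need the skew Bollobás inequality for subspaces [16]:

*Let $A_1,\dots,A_\nu$ and $B_1,\dots,B_\nu$ be subspaces of a real vector space, of dimensions $a$ and $b$ respectively. If $A_i\cap B_i=0$ for all $i$ and $A_i\cap B_j\ne0$ for all $i>j$, then $\nu\le\binom{a+b}{a}$.*

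**Claim 2.1.** *There are integers $N$ and $\Delta$ with the following properties.*

*(i) Let $T\subseteq\mathbb R^{\mathcal S_m}$ be generic, let $N<l<l'\le m-N$, and let $c,c'\in\mathcal A$. If $v\in T$ vanishes on $\{s_l=c\}$ and on $\{s_{l'}=c'\}$, then $v=0$.*

*(ii) $D_m-D_{m-1}=\Delta$ for all $m\ge2N$.*

*Proof.* **Step 1: double mutants have linear rank.** Consider the library that replaces $0$ by $0^{\alpha-1}$ and the other characters by distinct unit vectors. By (b) and Claim 1.1(ii), at some length the binary words with at most two ones do not form a free set.

Order binary words by their number of ones, then lexicographically. The largest word in a minimal nonfree subset is spanned by smaller words. Appending ones to all words of this subset if necessary, we may assume that the largest is $0^a10^b10^c$.

Inserting zeros at fixed places preserves both the order and the spanning relation. So every word with two ones, whose three runs of zeros have lengths at least $a,b,c$, is spanned by smaller words. At length $m$, only $O(m)$ binary words with at most two ones are not of this kind, and by induction they span the rest.

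Now consider words of length $2N+2$ with a single one in each half. They form an $(N+1)\times(N+1)$ array, whose row and column give the positions of the ones. For large $N$, this array is not free.

**Step 2: rows and columns can be permuted.** This step is an analogue of Ryll-Nardzewski's theorem on exchangeability [17]. Inserting empty rows or columns does not affect whether a set of cells is free. Suppose that a set $Q$ of cells is free, but exchanging two adjacent rows gives a set $Q'$ that is not. Let $J$ and $J'$ be the sets of columns that $Q$ uses in the first and second of these rows.

Replace the two rows by $2\nu$ rows. Work with functionals on a generic subspace, modulo the span of the cells of $Q$ in all other rows. Let $A_i$ be the span of the cells $J$ in new row $2i-1$, and let $B_i$ be the span of the cells $J'$ in new row $2i$.

The pair $(A_i,B_i)$ comes from a copy of $Q$. These spaces therefore have dimensions $|J|$ and $|J'|$ and meet only in $0$. For $i>j$, the pair $(A_i,B_j)$ comes from a copy of $Q'$, so $A_i\cap B_j\neq0$. For large $\nu$ this contradicts the Bollobás inequality. The same argument applies to columns.

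**Step 3: proof of (i).** By Step 2, a minimal nonfree set can be moved to contain any chosen cell. Hence $0^N110^N$ is spanned by the other cells. Each of these has a zero in at least one of the two central positions.

Let $s$ have $s_l\ne c$ and $s_{l'}\ne c'$. By inserting fixed characters and applying PSCP, we can carry the central positions to $l,l'$, the word $0^N110^N$ to $s$, and the central zeros to $c,c'$. Thus $s$ is spanned by words on which $v$ vanishes, so $v(s)=0$.

**Step 4: proof of (ii).** The vectors of $T$ that vanish on $\{s_l=0\}$ form a space of dimension $D_m-D_{m-1}$. For $m\geq2N+2$, part (i) shows that restriction to $\{s_{l'}=0\}$ embeds this space in the corresponding space for length $m-1$. The increments are therefore nonincreasing nonnegative integers, and so are eventually constant. Increasing $N$ preserves (i) and gives (ii). □

## 3 Inserting positions

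Call position $l$ of $\mathcal S_m$ *interior* if $N<l\le m-N$. *Cut* $p$ lies between positions $p$ and $p+1$, and is interior if both are. Fix a regular $f\in\mathbb R^{\mathcal S_m}$, with manifold $M=M_f$ and tangent space $T$. For an interior cut $p$, define
$$W_p=\{v:\ [s_q=a]\,v\in T\text{ for }q\in\{p,p+1\}\text{ and all }a\in\mathcal A\}\subseteq T.$$

Insert $n\ge0$ new positions at interior cuts $p_1\le\dots\le p_n$. Write the longer words as $(s,t)$, with $t$ the new part. We regard a function of these words as an array $x$ with entries $x(t)\in\mathbb R^{\mathcal S_m}$. The *base point* is the constant array $x\equiv f$.

A *section* is a library of the form $s\mapsto(s,\tau(s))$. Let $Z$ be the germ, at the base point, of the set of arrays satisfying
$$\big(s\mapsto x(\tau(s))(s)\big)\in M\quad\text{for every section.} \tag{S1}$$
These are finitely many analytic equations. For $n=0$ we have $Z=M$.

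**Claim 3.1.** *(i) Each $W_p$ has dimension $k=\Delta/(\alpha-1)$. Restriction to $\{s_l=c\}$ is injective on $W_p$ for every interior $l$ and every $c$.*

*(ii) $Z$ is an analytic manifold. Its tangent space at the base point consists of the arrays*
$$v_0+\sum_{i=1}^n\sum_{c\ne0}[t_i=c]\,v_i^c,\qquad v_0\in T,\quad v_i^c\in W_{p_i}. \tag{S2}$$

*(iii) Every $\Phi_\sigma$ maps a neighborhood of each preimage of the base point into $Z$. Some rich $\hat\sigma$ has such a preimage $\hat\theta$, and $\Phi_{\hat\sigma}$ is a submersion into $Z$ at almost every point near $\hat\theta$.*

*(iv) Let $Z'$ be another germ of this kind. If composition with a library $\rho$ takes the base point of $Z$ to that of $Z'$, then it maps $Z$ into $Z'$.*

*Proof.* **An upper bound on $\dim W_p$.** Let $v\in W_p$ vanish on $\{s_l=c\}$, and choose $q\in\{p,p+1\}$ with $q\neq l$. For each $a$, the vector $[s_q=a]v\in T$ vanishes on $\{s_l=c\}$ and on $\{s_q=a'\}$ for $a'\neq a$. It is zero by Claim 2.1, so $v=0$. This proves the injectivity in (i).

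The spaces $[s_p=a]W_p$ with $a\neq0$ therefore each have dimension $\dim W_p$. They are independent subspaces of $T$ and vanish on $\{s_p=0\}$. Hence $(\alpha-1)\dim W_p\le\Delta$.

**The linearized equations.** Let $v$ solve the linearization of Eq. (S1) at the base point. Expand it as
$$v(t)=\sum_{u\in\mathcal S_n}v_u\prod_{i:\,u_i\ne0}[t_i=u_i].$$
The section $\tau=0$ gives $v_0\in T$.

Suppose that the support $I$ of $u$ has at least two elements. Let $i_-=\min I$ and $i_+=\max I$, and put $l=p_{i_-}$ and $l'=p_{i_+}+1$. Then $l<l'$ are interior. Fix characters $a,a'$. For $E\subseteq I$, let $\tau_E(s)$ equal $u$ on $E$ and $0$ elsewhere, with two exceptions: entry $i_-$ is reset to $0$ unless $s_l=a$, and entry $i_+$ is reset to $0$ unless $s_{l'}=a'$.

Each $\tau_E$ defines a section. Indeed, entry $i_-$ reads the nearest old position on its left, entry $i_+$ reads the nearest old position on its right, and all other entries are constant. By inclusion-exclusion,
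$$\sum_{E\subseteq I}(-1)^{|I\setminus E|}\,v(\tau_E(s))(s)=[s_l=a][s_{l'}=a']\,v_u(s).$$
The left side lies in $T$, so the right side vanishes by Claim 2.1. Since $a,a'$ were arbitrary, $v_u=0$.

If $I=\{i\}$, imposing the two conditions one at a time gives $v_u\in W_{p_i}$. Thus $v$ has the form (S2), and the solution space has dimension at most
$$D_m+(\alpha-1)\sum_i\dim W_{p_i}\ \le\ D_m+n\Delta\ =\ D_{m+n}. \tag{S3}$$

**Equality.** Suppose that $\Phi_\sigma$ takes $\hat\theta$ to the base point. Composing $\sigma$ with any section gives a library whose prediction at $\hat\theta$ is $f$. By regularity, its nearby predictions lie in $M$. This proves the first statement of (iii). Since $f$ is a value of some $\Phi_\sigma$, so is the base point: add empty segments. It is then also a value of $\Phi_{\hat\sigma}$ for a rich refinement $\hat\sigma$.

Among the equations (S1), choose a maximal set with independent differentials at the base point. They define a manifold germ $\tilde Z\supseteq Z$, whose tangent space is the solution space above. But $\Phi_{\hat\sigma}$ maps a neighborhood of $\hat\theta$ into $Z$ and has rank $D_{m+n}$ almost everywhere. So all the bounds in Eq. (S3) are attained, and $Z$ contains open subsets of $\tilde Z$ arbitrarily near the base point. By analyticity, the remaining equations vanish on $\tilde Z$. Hence $Z=\tilde Z$, which proves (i)–(iii).

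For (iv), note that $\Phi_{\hat\sigma\circ\rho}$ maps a neighborhood of $\hat\theta$ into $Z'$, by (iii). So the equations of $Z'$, evaluated on $x\circ\rho$, vanish on open subsets of $Z$ arbitrarily near the base point. They therefore vanish on $Z$. □

## 4 Construction of the group

### 4.1 The group law

All statements here concern points sufficiently near $f$. Write $Z_n$ for the germ with $n$ new positions at one interior cut $p$. For $\lambda\in M$, define
$$G_\lambda=G^p_\lambda=\{y\in M:\ (\lambda,y,\dots,y)\in Z_1\},$$
where the array is listed in the order $t=0,1,\dots,\alpha-1$.

**Claim 4.1.** *(i) $G_\lambda^p$ is a $k$-dimensional manifold through $\lambda$ that varies analytically with $\lambda$. The tangent space of $G_f^p$ at $f$ is $W_p$.*

*(ii) For any insertion as in Sec. 3, an array $x\in Z$ is determined by $\lambda=x(0)$ and the entries $x(\varepsilon_i^c)$, $c\neq0$. These entries range freely over $G_\lambda^{p_i}$.*

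*(iii) $G_\lambda$ is a local Lie group with identity $\lambda$, with multiplication analytic in all variables. The germ $Z_n$ consists exactly of the arrays*
$$x(t)=U_1^{t_1}\cdots U_n^{t_n},\qquad\lambda\in M,\quad U_i^c\in G_\lambda. \tag{S4}$$
*For a given $x$, one may take $\lambda=x(0)$ and $U_i^c=x(\varepsilon_i^c)$.*

*Proof.* Let $z_p$ be a linear projection onto $W_p$. By Eq. (S2), the point $x(0)\in M$ and the vectors $z_{p_i}(x(\varepsilon_i^c))$, $c\neq0$, form a chart on $Z$.

By Claim 3.1(iv), we may compose arrays with libraries that act on the new positions. The library $0\mapsto0$, $c'\mapsto\varepsilon_i^c$ for $c'\ne0$ shows that $x(\varepsilon_i^c)\in G^{p_i}_{x(0)}$. For $Z_1$, it follows that every value of $z_p$ is attained on $G_\lambda^p$. The chart shows that it is attained only once, at a point that depends analytically on $\lambda$ and on that value. Constant arrays lie in $Z_1$, so $\lambda\in G_\lambda^p$. Together with Eq. (S2), this proves (i) and (ii).

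For $u,v\in G_\lambda$, take the array $x\in Z_2$ with $x(00)=\lambda$, $x(c0)=u$, and $x(0c)=v$ for all $c\ne0$. Define $uv=x(11)$. The library $0\mapsto00$, $c\mapsto11$ shows that $uv\in G_\lambda$. Arrays that ignore one of the two positions show that $u\lambda=\lambda u=u$.

Now let $x\in Z_n$ have $x(0)=\lambda$, and split a word as $t=t't''$. Take the two-segment library whose variant $0$ is all zeros in each segment, and whose other variants are $t'$ in the first segment and $t''$ in the second. Composing with it gives
$$x(t't'')=x(t'0)\,x(0t''). \tag{S5}$$
Take $n=3$, with single-mutant entries $u,v,y$. The two splittings of $111$ give $(uv)y=u(vy)$. Inverses exist by the implicit function theorem, so $G_\lambda$ is a local Lie group. Iterating Eq. (S5) gives Eq. (S4) with $U_i^c=x(\varepsilon_i^c)$.

Conversely, let the $U_i^c\in G_\lambda$ be arbitrary. Take $n\alpha$ new positions, labeled $(i,c)$ in lexicographic order. By (ii), there is an array in $Z_{n\alpha}$ with entry $\lambda$ at $0$ and entry $U_i^c$ at every single mutant of position $(i,c)$. Compose it with the library that sets position $(i,c)$ to $[t_i=c]$. The result lies in $Z_n$, and by Eq. (S5) it equals Eq. (S4). □

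By Lie's third theorem, every local Lie group is isomorphic near its identity to a Lie group [18].

### 4.2 The representation theorem

**Claim 4.2.** *Theorem 1 of the main text holds.*

*Proof.* Clearly (a) implies (b).

Assume (c), and let $\sigma$ have $n$ segments. The library $t\mapsto w\sigma(t)w'$ refines $\sigma$. On an open set, its predictions depend only on $\lambda$ and on $\alpha n$ products of links. Its rank is therefore at most $r+k\alpha n$ there, and hence everywhere. So $D_n=O(n)$, which gives (a).

Assume (b). Claims 2.1(ii) and 3.1(i) give the formula for $D_n$. Choose a rich library $\sigma_0$ with $2N+2$ segments, and a parameter $\theta_0$ such that $f=\Phi_{\sigma_0}(\theta_0)$ is regular. Split words at the central cut, which is interior, and write $\sigma_0(s's'')=a(s')b(s'')$. Put $w=a(0)$ and $w'=b(0)$. Define $g_\lambda(y)=y(0)$ for $y\in G_\lambda\subseteq\mathbb R^{\mathcal S_{2N+2}}$. None of these choices depends on $L$.

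Given $L$, consider the library $\sigma(s'ts'')=a(s')\,t\,b(s'')$ with $t\in\mathcal S_L$. Since the model can ignore the $L$ middle positions, the base point of $Z_L$ has a preimage under $\Phi_\sigma$. By Claim 3.1(iii), $\Phi_\sigma(\theta)\in Z_L$ for all $\theta$ near this preimage. Evaluating Eq. (S4) at $s's''=0$ gives Eq. (5), with $\lambda$ and the links analytic in $\theta$. This proves (c).

The map (S4) is a submersion onto $Z_L$. By Claims 3.1(iii) and 1.1(ii), evaluation at $s's''=0$ has maximal rank $D_L$ on $Z_L$. So the Wilson-line model has maximal rank $D_L$.

Suppose that it were not faithful. Use Eq. (4) to set $U_l^0=\mathbf 1$ for $l\ge2$. Each link with $c\neq0$ would then have a direction that changes no prediction to first order. This gives $D_L\le r+k+(k-1)(\alpha-1)L$, which is false for large $L$. □

### 4.3 A model above the threshold

For the model $\sum_{l<l'}\sin(u_l^{s_l}u_{l'}^{s_{l'}})$, take $n$ segments $I_1,\dots,I_n$ of length $n$, with variants $c^n$. Set $u_l^0=0$ and $u_l^1=u_l$. The prediction for the double swap $(i,j)$, $i<j$, is
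$$J_{ij}=\sum_{l'\in I_j}\psi_i(u_{l'}),\qquad\psi_i(u)=\sum_{l\in I_i}\sin(u_lu).$$
For distinct positive $u_l$, the functions $\psi_i'$ are linearly independent. So $(J_{ij})_{i<j}$, for fixed $j$, generically has rank $j-1$ in the parameters of $I_j$. It does not depend on later segments. Hence $D_n\ge\binom n2$, and the conditions of Theorem 1 fail.

## 5 Closed models

**Claim 5.1.** *Theorem 2 of the main text holds.*

*Proof.* For a closed model the identity library is rich. Thus $D_n=d_n$, and Theorem 1 applies.

(i) The library $s\mapsto wsw'$ refines the identity, so it is rich. On part of the open set in Eq. (5), its prediction map is therefore a submersion onto a $d_L$-dimensional manifold. This manifold lies both in $X_L$ and in the image of the Wilson-line model. Both parameterizations have rank at most $d_L$, so Claim 1.2 applies to each and gives the result.

(ii) **Lifting to a longer sequence.** Write words of length $L+2N+2$ as $s'ts''$, with $t\in\mathcal S_L$ and flanks of length $N+1$. Call a function $h$ of these words *good* if it is regular and remains regular when any positions of $t$ are fixed. By Claim 1.3, almost every parameter value gives a good function.

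Let $f=F_L(\theta)$ be regular. It has a preimage under the prediction map of $t\mapsto0t0$, and near that preimage the map is a submersion into $M_f$. So almost every point of $M_f$ near $f$ is the restriction of a good function. It follows that, for almost every $\theta$, the function $f$ is regular and $f(t)=h(0t0)$ for some good $h$. By regularity, restriction $M_h\to M_f$ is then a submersion.

**Transport between cuts.** Number the cuts adjacent to the positions of $t$ by $0,\dots,L$. All are interior. For $\lambda\in M_h$, let $G_\lambda^i$ be the group at cut $i$.

Fixing $t_i=c$ merges cuts $i-1$ and $i$. By Claim 3.1(iv), restriction is a homomorphism from each of $G^{i-1}_\lambda$ and $G_\lambda^i$ to the group at the merged cut. By Claim 3.1(i), both maps are local isomorphisms. We obtain a local isomorphism $A_i^c:G_\lambda^i\to G_\lambda^{i-1}$, analytic in $\lambda$, such that $A_i^cu$ and $u$ agree on $\{t_i=c\}$.

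**The product formula.** At each cut $i\geq1$, insert $\alpha$ new positions labeled $(i,c)$. Choose $u_i^c\in G_\lambda^i$. By Claim 4.1(ii), there is an array in $Z$ with entry $\lambda$ at $0$ and entry $u_i^c$ at the single mutants of position $(i,c)$. The section that sets position $(i,c)$ to $[t_i=c]$ turns this array into a function $\tilde h\in M_h$.

Let $\rho_t$ denote restriction to a fixed $t$. After this restriction all new positions are adjacent. Claim 3.1(iv) and Eq. (S5) then give
$$\rho_t\tilde h=\prod_{i=1}^L\rho_t\big(u_i^{t_i}\big)=\rho_t\Big(\prod_{i=1}^LA_1^{t_1}\cdots A_i^{t_i}u_i^{t_i}\Big). \tag{S6}$$

Restrict $\lambda$ to a submanifold through $h$ that $\rho_0$ maps diffeomorphically onto a neighborhood of $\rho_0h$ in $M_{\rho_0h}$. Its dimension is $r=d_{2N+2}$. At the base point, varying $u_i^c$ in a direction $v$ changes $\tilde h$ by $[t_i=c]v$. For $c\ne0$ these variations vanish at $t=0$. Evaluating them at single mutants and using Claim 3.1(i) shows that they are independent. So $(\lambda,u)\mapsto\tilde h$ has rank $r+k(\alpha-1)L=\dim M_h$ and is a submersion.

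**Wilson-line form.** Identify $G_\lambda^i$ with $G_\lambda^0$ through $A_1^0\cdots A_i^0$. Each $A_i^c$ then extends to an automorphism of the corresponding simply connected Lie group. Form the semidirect product of this group with the free group on symbols $a_i^c$, where $a_i^c$ acts by $A_i^c$. With $U_i^c=a_i^cu_i^c$,
$$U_1^{t_1}\cdots U_L^{t_L}=y\,a_1^{t_1}\cdots a_L^{t_L},$$
where $y\in G_\lambda^0$ is the product on the right of Eq. (S6). Distinct words $t$ give distinct components of the group, so we may define the readout at this point to be $y(0t0)$. This model predicts $\tilde h(0t0)$, and therefore agrees with the original model at $\theta$. □

## 6 Gauge freedoms

**Claim 6.1.** *Theorem 3 of the main text holds.*

*Proof.* Divide the sequence into two flanks, each of length at least $\max(k,1)$ and of total length $m$, and $n$ middle positions. Let $\beta$ consist of $\lambda$ and the flank links. Let $a_{s'}$ and $b_{s''}$ be the products of links over the two flanks, and put
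$$\Psi(\beta,u)=\big(g_\lambda(a_{s'}\,u\,b_{s''})\big)_{s',s''}.$$
By faithfulness, for some $\lambda$ there are $k$ pairs $(a,b)$ for which the differentials of $u\mapsto g_\lambda(aub)$ at $\mathbf 1$ are independent. Single mutants of the flanks can realize these pairs. By analyticity, for almost every $\beta$ the derivative $\partial_u\Psi$ is injective at $u=\mathbf 1$ and at almost every $u$.

Setting $U_l^0=\mathbf 1$ at the middle positions removes exactly $kn$ gauge freedoms. Let $K_n$ be the space of those that remain, and let $u(t)$ be the product of the middle links. The elements of $K_n$ are the solutions of
$$\partial_\beta\Psi\,\delta\beta+\partial_u\Psi\,\delta u(t)=0\quad\text{at }u=u(t),\text{ for all }t. \tag{S7}$$
For $t=0$, this says that $\delta\beta\in K_0$. For single mutants, it determines each $\delta U_l^c$ from $\delta\beta$, provided that $\partial_u\Psi$ is injective at the middle links. In that case $K_n\to K_0$ is injective, so $\gamma_{m+n}-kn\le\gamma_m$.

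Thus $\gamma_L-kL$ is eventually nonincreasing. By Eq. (4) it is at least $-k$, so it is eventually constant. This proves Eq. (6).

Now take both flanks of length $N'$, large enough that the constant value has been reached. The dimension of $K_n$ is never below its generic value. So, for almost every $\beta$, the map $K_n\to K_0$ is bijective whenever $\partial_u\Psi$ is injective at the middle links.

Fix $\delta\beta\in K_0$. The case $n=1$ shows that Eq. (S7) has a unique solution $\delta u=\eta(u)$ wherever $\partial_u\Psi$ is injective. Hence $\delta U_l^c=\eta(U_l^c)$ for every $n$, $l$, and $c$. The case $n=2$ shows that varying $(\lambda,u,v)$ by $(\delta\lambda,\eta(u),\eta(v))$ varies $uv$ by $\eta(uv)$, wherever these are defined. □

## 7 The gauge group

**Claim 7.1.** *Theorem 4 of the main text holds.*

*Proof.* (i) The model is closed. By Theorem 3, its dimension eventually grows with slope $(\alpha-1)\dim G$. So Theorem 1 applies with $k=\dim G$.

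For long flanks and almost every $\beta$, the function $f=\Psi(\beta,\mathbf 1)$ is regular, and $\psi=\Psi(\beta,\cdot)$ is an immersion at $\mathbf 1$. By Claim 3.1(iii), the arrays $t\mapsto\psi(U_1^{t_1}U_2^{t_2})$ lie in $Z_2$ for links near $\mathbf 1$. Hence $\psi$ maps into $G_f$, and $\psi(uv)=\psi(u)\psi(v)$. Since the dimensions are equal, $\psi$ is a local isomorphism.

By Ado's theorem [18], every finite-dimensional real Lie algebra belongs to a connected matrix group. Take $g(x)=\|x-\mathbf 1\|^2$, with the Frobenius norm. Then $g(e^{\epsilon\xi})=\epsilon^2\|\xi\|^2+O(\epsilon^3)$ is nonconstant for $\xi\neq0$, so this model is faithful.

(ii) Call a library followed by a position permutation a *scrambled library*. By hypothesis, its prediction map has the same image as that of the library, and hence has rank at most $D_n$. We may therefore include scrambled libraries in the definition of a regular function, and Claim 1.3 still holds.

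Let $\rho$ exchange the two new positions of $Z_2$. The composition of $\hat\sigma\circ\rho$ with any section is a scrambled library whose prediction at $\hat\theta$ is $f$. The proof of Claim 3.1(iv) then shows that $\rho$ preserves $Z_2$. Thus $uv=vu$. Exponential coordinates depend analytically on $\lambda$ and turn products into sums, which gives Eq. (7). □

## 8 Symmetric gauges

We use the Cartan–Iwasawa–Malcev theorem [18]. A connected Lie group is diffeomorphic to $K\times\mathbb R^j$, where $K$ is a connected compact subgroup containing a conjugate of every compact subgroup. So a contractible group has no nontrivial finite subgroup, while a noncontractible one contains a circle.

**Claim 8.1.** *Theorem 5 of the main text holds.*

*Proof.* Suppose that $G$ is not contractible, and let $z\in G$ have order $\alpha$. Put $U_1^c=z^c$ and $U_2^c=z^{-c}$, and set all other links to $\mathbf 1$. Shifting the characters cyclically at positions 1 and 2 has the same effect as Eq. (4) with $h_1=z^{-1}$. This PSCP transformation therefore preserves the gauge orbit. It fixes no point of the orbit, because the links at position 1 are distinct at every such point. Hence no symmetric gauge exists.

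Suppose that $G$ is contractible. It acts properly, by right multiplication, on the space $Y$ of unordered $\alpha$-tuples in $G$. Stabilizers are finite and hence trivial. A free proper action of a Lie group on a locally compact metrizable space defines a principal bundle [19]. Here the base is paracompact and the fiber is contractible, so the bundle is trivial. There is therefore a continuous map $\mu:Y\to G$ with $\mu(yh)=\mu(y)h$.

Impose $\mu(U_l^0,\dots,U_l^{\alpha-1})=\mathbf 1$ for all $l<L$. This condition is PSCP-invariant. Exactly one transformation (4) achieves it, namely the one defined recursively by $h_l=\mu(h_{l-1}U_l^0,\dots,h_{l-1}U_l^{\alpha-1})$. This transformation depends continuously on the links. □
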